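# A LOGARITHMIC EXPONENT FOR TRUST-REGION SUBPROBLEMS WITH BOUNDS ON SEVERAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Martínez and Santos proposed to extend their trust-region method for norm constrained regularization to bounds on several derivatives. We study the worst-case cost of the resulting nonconvex subproblem. The unknown is a sine polynomial on an interval, its derivatives of orders $0,\dots,m$ are bounded in $L^2$, and the model and the trust region are measured in the norm of the derivative of order $m-r$. Put $\Lambda=1+\ln\frac{m+1}{r+1}$. For fixed $m$, accuracy $\varepsilon$ is attained in time $\varepsilon^{-O(\Lambda)}$ times a polynomial in the input length whose degree does not depend on $m$. Under the Exponential Time Hypothesis, every algorithm that is polynomial in the input length and $1/\varepsilon$ needs degree $\Omega(\Lambda)$. This lower bound also applies to testing second-order stationarity at a nonregular point. Without complexity hypotheses, if $r\ge1$ and $m+1\ge48(r+1)$, the worst-case number of basins of depth $\varepsilon$ also grows with an exponent of order $\Lambda$.*

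**Keywords:** Trust-region subproblem, Regularization, Quadratic constraints, Second-order stationarity, Complexity lower bounds.

## 1. INTRODUCTION

An ill-posed equation $F(u)=y$ can be stabilized by prior bounds on the unknown function. Vogel [16] and Heinkenschloss [7] minimized $\|F(u)-y\|^2$ under one norm bound, using trust-region methods with convex models that do not linearize the bound. Martínez and Santos [11, 12] admitted nonconvex models and general domains. For equality constraints and true Hessians, they proved in [12] that their method stops only at second-order stationary points, regular or not, and that its weakly regular limit points are second-order stationary.

These theorems assume that the subproblem is solved globally. With one bound this can be done, because a quadratic has at most one local-nonglobal minimizer on a sphere [10]. The general theory of [12] is motivated by the prospect of bounding several derivatives at once, and its conclusions identify the subproblem as the obstacle. We ask how large this obstacle is.

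Write the unknown on $(0,\pi)$ as $u(\tau)=\sqrt{2/\pi}\sum_{k=1}^n k^{-m}x_k\sin k\tau$. Then

$$\|u^{(m-j)}\|_{L^2}^2=q_j(x)\equiv\sum_{k=1}^n k^{-2j}x_k^2,\qquad j=0,\dots,m. \tag{1}$$

We put $|x|_j=q_j(x)^{1/2}$, so that $|\cdot|_0$ is the Euclidean norm $\|\cdot\|$. The regularizing domain, and its part where all the bounds are active, are

$$\mathcal K=\{x\mid q_j(x)\le\beta_j,\ 0\le j\le m\},\qquad \mathcal S=\{x\mid q_j(x)=\beta_j,\ 0\le j\le m\}.$$

At a feasible iterate $\bar x$, the subproblem is

$$\begin{array}{ll}\text{Minimize}&\psi(x)\equiv\frac12(x-\bar x)^TB(x-\bar x)+g^T(x-\bar x)\\ \text{subject to}&x\in\mathcal K\ \ (\text{or }x\in\mathcal S),\qquad q_r(x-\bar x)\le\Delta^2,\end{array} \tag{2}$$

where $B$ is symmetric and

$$|s^TBs|\le|s|_r^2,\qquad |g^Ts|\le|s|_r\qquad\text{for all } s\in\mathbb R^n. \tag{3}$$

The integer $r\in\{0,\dots,m\}$ measures how much the model smooths. For $r=0$ we work in the norm of the highest derivative, as in [12], and for $r=m$ we work in $L^2$.

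Problems with a fixed number of quadratic constraints are known to be polynomial. Barvinok [1] proved this for the feasibility of homogeneous equations, and Bienstock [3] for approximate minimization when one constraint is an ellipsoid. Grigoriev and Pasechnik [5] obtained the bound $n^{O(m)}$, both for the time and for the number of connected components; see also [9]. These results treat the quadrics as arbitrary. For $r\ge1$, discarding high frequencies and applying [5] to (2) on $\mathcal K$ gives the dependence $\varepsilon^{-O(m/r)}$ on the accuracy. In the other direction, testing local optimality is hard with an unbounded number of linear constraints [13]. We know of no earlier lower bound for the constraints (1), whose coefficients are prescribed.

We show that the relevant exponent for (2) on $\mathcal K$ has the order of

$$\Lambda(m,r)=1+\ln\frac{m+1}{r+1}. \tag{4}$$

To see where the logarithm comes from, take $r=1$. At accuracy $\varepsilon$, the form $q_j$ sees only about $\varepsilon^{-1/(2j)}$ frequencies. The product of these numbers over $j\ge1$ is $\varepsilon^{-(1+1/2+\dots+1/m)/2}$. We prove that the cost is polynomial in this product. We also prove that the forms (1) can carry about $\log m$ combinatorial choices in separate frequency bands, each among a fixed power of $1/\varepsilon$ alternatives, all at the same accuracy $\varepsilon$.

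Section 2 gives an algorithm for diagonal quadratic constraints that is polynomial in the product of their ranks, and deduces upper bounds on the time and on the number of basins. Section 3 constructs examples that match these bounds on $\mathcal K$, up to constant factors in the exponent. The lower bound on the time assumes the Exponential Time Hypothesis. The bounds on basins are unconditional and match when $r\ge1$ and $m+1\ge48(r+1)$. On $\mathcal S$, the time bounds match when $r\le\sqrt m$. Section 4 discusses the scope of the results.

## 2. THE UPPER BOUND

In this section we solve (2) by reducing it to a problem whose constraints have small rank.

**General Assumptions.** We take $m\ge1$, $0\le r\le m$, $\beta_j>0$, $\beta_0\le1$, $\Delta>0$ and $0<\varepsilon\le1/2$. The point $\bar x$ is feasible and (3) holds. The data, including $\varepsilon$, are rational and written in full, with total bit length $b$. Time means bit operations of a deterministic algorithm. Constants implicit in exponents are absolute.

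As in [3], an *$\varepsilon$-solution* is a point that violates each constraint by at most $\varepsilon$ and whose value is at most $\psi_*+\varepsilon$, where $\psi_*$ is the minimum. Let $\mathcal D$ be the feasible set of (2). An *$\varepsilon$-basin at level $c$* is a connected component of $\{x\in\mathcal D\mid\psi(x)<c\}$ that contains a point with $\psi\le c-\varepsilon$.

We first consider the problem

$$\begin{array}{ll}\text{Minimize}&\psi(x)=\frac12x^TBx+g_0^Tx+c_0\\ \text{subject to}&P_j(x)\equiv\frac12x^TD_jx+g_j^Tx+c_j\le0,\qquad j=1,\dots,M.\end{array} \tag{5}$$

Here the data are rational, the feasible set is nonempty, $P_1(x)=\|x\|^2-1$, and $D_j$ is diagonal of rank $n_j$. The matrix $B$ is an arbitrary symmetric matrix. Define

$$\Pi=(n+1)\prod_{j=1}^M(n_j+1).$$

We follow the plan of [5]: perturb the problem so that the Hessian of the Lagrangian has small nullity, and express $x$ through the multipliers and a few other variables. That work perturbs the quadrics and enumerates $n^{O(M)}$ submatrices. We must avoid both operations in order to keep the dependence on the ranks.

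**LEMMA 2.1:** *One can compute in polynomial time a diagonal matrix $E$ such that, for all but finitely many $t\in\mathbb R$, the matrix*

$$H(t,\mu)=B+tE+\sum_{j=1}^M\mu_jD_j$$

*has nullity at most $M$ for every $\mu\in\mathbb R^M$.*

*Proof:* We may suppose that $n>M$. After rescaling $\mu$, the $D_j$ have integer entries of modulus at most some $G\ge1$. Put $\Gamma=M!\,G^M+1$ and $E_{kk}=\Gamma^k$. For complex $t$ and $\mu$, let $\delta_k$ be the $k$-th diagonal entry of $tE+\sum_j\mu_jD_j$.

Take any set $I$ of $M+1$ indices. By Cramer's rule, there are integers $a_k$ ($k\in I$), not all zero, with $|a_k|<\Gamma$ and $\sum_{k\in I}a_k(D_j)_{kk}=0$ for all $j$. The integer $\sum_{k\in I}a_k\Gamma^k$ is nonzero, because the first nonzero $a_k$ is not divisible by $\Gamma$. Hence $|\sum_{k\in I}a_k\delta_k|\ge|t|$, and some $k\in I$ satisfies

$$|\delta_k|\ge\frac{|t|}{(M+1)\Gamma}. \tag{6}$$

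So (6) fails for at most $M$ indices. If $|t|>(M+1)\Gamma\|B\|$, the principal submatrix of $H$ on the other indices is nonsingular.

Thus the set of $t\in\mathbb C$ for which some $\mu\in\mathbb C^M$ gives nullity greater than $M$ is bounded. It is the projection of an algebraic set, so it is finite or cofinite by Chevalley's theorem [2, Chapter 1]. Therefore it is finite. □

For $a=0,\dots,Mn$, let $U_a$ be the $M\times n$ matrix that maps $x$ to the values at $a$ of the polynomial $\sum_kx_kT^{k-1}$ and of its first $M-1$ derivatives. Put $g(\mu)=g_0+\sum_j\mu_jg_j$ and

$$W_a=H(t,\mu)^2+U_a^TU_a,\qquad d_a=\det W_a,$$

$$\Phi_a(t,\mu,y)=W_a^{-1}\big(U_a^Ty-H(t,\mu)g(\mu)\big),\qquad y\in\mathbb R^M. \tag{7}$$

A *chart point* is a value of some $\Phi_a$ at a real argument with $d_a>0$. The next lemma shows that chart points approach every component of every sublevel set. The use of Wronskians to obtain maps that are injective on an unknown subspace is familiar from [6].

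**LEMMA 2.2:** *Let $Y_c=\{x\mid\psi(x)\le c,\ P_j(x)\le0\text{ for all }j\}$. Every open set $O$ that contains a connected component $Y$ of $Y_c$ contains a chart point.*

*Proof:* The set $Y_c$ is compact and semialgebraic, so it has finitely many components. Shrinking $O$, we may suppose that $\overline O$ is compact and $\overline O\cap Y_c=Y$. Take $t_i\to0$ outside the exceptional set of Lemma 2.1, and let $x^i$ minimize

$$\psi(x)+\tfrac12t_ix^TEx+i\sum_j\max\{0,P_j(x)\}^2$$

on $\overline O$. Comparison with a point of $Y$ shows that every limit point of $\{x^i\}$ lies in $Y_c$, hence in $Y$. So $x^i\in O$ for large $i$. The gradient then vanishes at $x^i$, which gives

$$H(t_i,\mu)x^i+g(\mu)=0,\qquad \mu_j=2i\max\{0,P_j(x^i)\}. \tag{8}$$

A basis of the kernel of $H(t_i,\mu)$ defines at most $M$ linearly independent polynomials of degree less than $n$. Their Wronskian is a nonzero polynomial of degree at most $Mn$. So it does not vanish at some $a\in\{0,\dots,Mn\}$, and $U_a$ is injective on the kernel. (If the kernel is zero, any $a$ will do.) Thus $W_a$ is positive definite, and (8) gives $x^i=\Phi_a(t_i,\mu,U_ax^i)$. □

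We use two facts about a system of $s$ polynomial equations and strict or nonstrict inequalities, of degree at most $d\ge2$, in $p$ real variables. Its solution set has at most $(sd)^{O(p)}$ connected components [2, Chapter 7]. If its coefficients are integers of at most $\tau$ bits, its solvability can be decided in time $\tau^{O(1)}(sd)^{O(p)}$ [14, Theorem 1.1].

Reversing Kronecker's substitution adapts these facts to unequal degrees. For nonsingular solutions of multihomogeneous equations, more precise bounds are given in [15].

**LEMMA 2.3:** *Suppose that the polynomials of such a system have degree less than $\delta_i$ in the $i$-th variable, where $\delta_i\ge2$, and put $\Omega=\prod_i\delta_i$. Then both facts hold with $(sd)^{O(p)}$ replaced by $(2sp)^{O(p)}\Omega^{O(1)}$.*

*Proof:* Let $\theta=\lceil\Omega^{1/p}\rceil$ and $e_i=\lceil\log_\theta\delta_i\rceil$, so that $\sum_ie_i\le2p$. Replace the variable $u_i$ by $u_{i,0},\dots,u_{i,e_i-1}$, and add the equations $u_{i,l+1}=u_{i,l}^{\theta}$. Rewrite each power of $u_i=u_{i,0}$ using the digits of its exponent in base $\theta$.

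The new solution set is homeomorphic to the old one. It is defined by at most $s+p$ conditions of degree at most $2p\theta$ in at most $2p$ variables. Since $\theta^p\le2^p\Omega$, the result follows. □

Given $\eta>0$, we say that *the test $(c,x^\circ,\rho)$ succeeds* if some chart point $x$ satisfies

$$P_j(x)\le\eta\ \ (j=1,\dots,M),\qquad\psi(x)\le c,\qquad\|x-x^\circ\|^2\le\rho^2. \tag{9}$$

**ALGORITHM 2.4:** Let $\eta=\varepsilon/2$. From the coefficients of (5), compute $c^-,c^+$ with $c^-\le\psi<c^+$ on the unit ball, and a common Lipschitz constant $C\ge1$ of $\psi$ and the $P_j$ on the ball of radius 3.

STEP 1: Set $x^\circ=0$ and $\rho=2$.

STEP 2: While $c^+-c^->\eta$, perform the test $(c,0,2)$ with $c=(c^-+c^+)/2$. Set $c^+\leftarrow c$ if it succeeds and $c^-\leftarrow c$ otherwise.

STEP 3: While $\rho>\eta/C$, replace $(x^\circ,\rho)$ by one of the $2n$ pairs

$$\Big(x^\circ\pm\frac{\rho}{2n}e_k,\ \rho\Big(1-\frac1{4n^2}\Big)\Big),\qquad k=1,\dots,n, \tag{10}$$

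for which the test with level $c^+$ succeeds. Here $e_k$ is the $k$-th coordinate vector. When the loop ends, return $x^\circ$.

**THEOREM 2.5:** *Algorithm 2.4 computes an $\varepsilon$-solution of (5) in time $(2M)^{O(M)}(b\,\Pi)^{O(1)}$. Moreover, each $Y_c$ has at most $(2M)^{O(M)}\Pi^{O(1)}$ connected components.*

*Proof:* By Lemma 2.2 applied to $Y_{\psi_*}$, the test $(c,0,2)$ succeeds whenever $c>\psi_*$. So Step 2 ends with a successful level $c^+\le\psi_*+\eta$.

The balls (10) cover the current ball. Indeed, if $\|s\|\le\rho$, some $k$ and some sign give

$$\Big\|s\mp\frac\rho{2n}e_k\Big\|^2\le\|s\|^2-\frac{\rho\|s\|}{n^2}+\frac{\rho^2}{4n^2}\le\rho^2\Big(1-\frac1{4n^2}\Big)^2.$$

By convexity, it suffices to check the last inequality at $\|s\|=0$ and $\|s\|=\rho$. Hence Step 3 is well defined. The output is within $\eta/C$ of a point that satisfies (9) with $c=c^+$, so it is an $\varepsilon$-solution. The number of tests and the lengths of their arguments are $b^{O(1)}$.

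It remains to bound the cost of a test. We have $W_a=J^TJ$, where $J$ is obtained by placing $H$ above $U_a$. The variable $\mu_j$ occurs in only $n_j$ entries of $J$, and $t$ occurs in $n$ entries. By the Cauchy–Binet formula, every minor of $W_a$ has degree at most $2n_j$ in $\mu_j$ and at most $2n$ in $t$.

So $d_a$ and the entries of $d_a\Phi_a$ are polynomials, affine in $y$, of degree at most $2n_j+2$ in $\mu_j$ and at most $2n+1$ in $t$. Interpolation on an integer grid computes them in time $2^{O(M)}(b\,\Pi)^{O(1)}$.

Substitute $x=\Phi_a$ in (9), multiply by $d_a^2$, and add the condition $d_a>0$. This gives $M+3$ conditions in $2M+1$ variables, with

$$\Omega\le3^M(4n+3)\prod_j(4n_j+5)\le4\cdot15^M\,\Pi.$$

Applying Lemma 2.3 for each of the $Mn+1$ values of $a$ proves the time bound.

Finally, choose disjoint open neighborhoods of the components of $Y_c$. By compactness, for small $\eta>0$ their union contains $Y'=\{x\mid\psi(x)\le c+\eta,\ P_j(x)\le\eta\text{ for all }j\}$. By Lemma 2.2, each neighborhood contains a chart point that belongs to $Y'$. Each component of $\Phi_a^{-1}(Y')$ is mapped into a single neighborhood. Counting these components by Lemma 2.3, and summing over $a$, completes the proof. □

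We can now bound the cost of the trust-region subproblem.

**THEOREM 2.6:** *Under the General Assumptions, an $\varepsilon$-solution of (2) on $\mathcal K$ can be computed in time*

$$(2m)^{O(m)}\,b^{O(1)}\,\varepsilon^{-O(\Lambda(m,r))}.$$

*On $\mathcal S$, the same holds with $\Lambda(m,0)$ in place of $\Lambda(m,r)$.*

*Proof:* Let $\eta=\varepsilon/5$, $k_0=n$, and $k_j=\min\{n,\lceil\eta^{-1/j}\rceil\}$ for $j\ge1$. Let $T_j$ set to zero the coordinates with index greater than $k_j$. Then

$$0\le q_j(x)-q_j(T_jx)=|x-T_jx|_j^2\le\eta^2\|x\|^2. \tag{11}$$

By (3), $\psi$ is 4-Lipschitz with respect to $|\cdot|_r$ on the ball $\|x\|\le2$.

For $\mathcal K$, minimize $\psi$ on the range of $T_r$ subject to

$$\|x\|^2\le1,\qquad q_j(T_jx)\le\beta_j\ \ (0\le j\le m),\qquad q_r(x-T_r\bar x)\le\Delta^2. \tag{12}$$

If $x\in\mathcal D$, then $T_rx$ satisfies (12) and $|x-T_rx|_r\le\eta$. So the new minimum is at most $\psi_*+4\eta$. By (11), a point that violates (12) by at most $\eta$ violates the constraints of (2) by at most $\eta+2\eta^2$. Thus an $\eta$-solution of the new problem is an $\varepsilon$-solution of (2).

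The new problem has the form (5), with $M=m+3$ and $\Pi=(k_r+1)^{r+4}\prod_{j>r}(k_j+1)$. We have $k_j+1\le3\eta^{-1/j}$ for $j\ge1$, and $\sum_{j=r+1}^m1/j\le\Lambda(m,r)$. Therefore

$$\Pi\le3^{m+4}\eta^{-6\Lambda(m,r)}\qquad\text{if }r\ge1, \tag{13}$$

and $\Pi\le(n+1)^43^m\eta^{-\Lambda(m,0)}$ if $r=0$. Theorem 2.5 gives the result.

For $\mathcal S$, keep all $n$ variables and the trust-region constraint, and impose $\|x\|^2\le1$ and $\beta_j-\eta^2\le q_j(T_jx)\le\beta_j$. By (11), this is a relaxation of (2) whose $\eta$-solutions are $\varepsilon$-solutions of (2). Now $M=2m+4$ and $\Pi\le(n+1)^59^m\eta^{-2\Lambda(m,0)}$, and Theorem 2.5 applies again. □

The same reduction bounds the number of basins independently of the mesh. Put $\tau=\frac12\min\{1,\Delta\}$ and $\sigma=\tau^2\min_j\beta_j$. The point $\hat x=(1-\tau)\bar x$ satisfies all the constraints of (2) on $\mathcal K$ with slack at least $\sigma$.

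**THEOREM 2.7:** *Suppose that the General Assumptions hold and $r\ge1$. For every $n$ and every level $c$, problem (2) on $\mathcal K$ has at most $(2m)^{O(m)}(\sigma\varepsilon)^{-O(\Lambda(m,r))}$ $\varepsilon$-basins.*

*Proof:* Use (12) with $\eta=\sigma\varepsilon/13$. Let $Y$ be the set of its feasible points with $\psi\le c-\varepsilon+4\eta$. By (11), these points violate the constraints of (2) by at most $\eta^2\le\eta\sigma$. By convexity, $\Theta(x)=(1-\eta)x+\eta\hat x$ maps $Y$ into $\mathcal D$. Since $|\Theta(x)-x|_r\le2\eta$, we have $\psi\le c-\varepsilon+12\eta<c$ on $\Theta(Y)$.

Let $x\in\mathcal D$ satisfy $\psi(x)\le c-\varepsilon$. Then $T_rx\in Y$. The segment from $x$ to $\Theta(T_rx)$ lies in $\mathcal D$ and has $|\cdot|_r$-length at most $3\eta$, so $\psi<c$ on it. Hence two such points whose truncations lie in the same component of $Y$ belong to the same basin. The result follows from Theorem 2.5 and (13). □

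Exact feasibility on $\mathcal K$ is obtained in a similar way. If $x$ is a $(\sigma\varepsilon/13)$-solution, then $(1-\varepsilon/13)x+(\varepsilon/13)\hat x$ lies in $\mathcal D$ and has value at most $\psi_*+\varepsilon$.

## 3. THE LOWER BOUND

In this section we encode systems of equations in binary unknowns into the model $\psi$. The bounds $\beta_j$ will depend only on $m$. Auxiliary symbols from Section 2 are reused with new meanings.

Fix $\Delta>0$, and fix $m,r$ with $m+1\ge48(r+1)$. Let $L\ge1$ be the largest integer such that

$$12(r+1)4^L\le m+1. \tag{14}$$

Then $\Lambda(m,r)\le1+\ln48+L\ln4\le7L$. We write $a\lesssim a'$, or $a'\gtrsim a$, if $a\le Ca'$ with $C$ depending only on $m$.

Put $A=\lceil(m+1)/2\rceil$, $R=m+1-A$, $\mathcal A=\{2,4,\dots,2A\}$ and $w_k=k^{-2}$. Define

$$\bar x_k=1/A\ \ (k\in\mathcal A),\qquad\bar x_k=0\ \ (k\notin\mathcal A),\qquad\beta_j=q_j(\bar x). \tag{15}$$

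The $m+1$ constraint gradients at $\bar x$ are supported on $\mathcal A$, so $\bar x$ is a nonregular point of $\mathcal S$. Let $Q$ set to zero the coordinates in $\mathcal A$, and put

$$p(w)=\prod_{k\in\mathcal A}(1-k^2w),\qquad C_j(x)=\sum_{k=1}^np(w_k)w_k^jx_k^2\qquad(0\le j<R).$$

The first lemma relates $\mathcal S$ to the cone on which all the $C_j$ vanish.

**LEMMA 3.1:** *(a) For all $x$ and $r\le j<R$, we have $|C_j(Qx)|\lesssim\sum_{i=r}^m|q_i(x)-\beta_i|$.*

*(b) Suppose that $v=Qv\ne0$ and $C_j(v)=0$ for $0\le j<R$. Then there is an analytic arc $\gamma$ in $\mathcal S$, defined while $|t|\,\|v\|$ is below a positive constant depending only on $m$, such that*

$$\gamma(0)=\bar x,\qquad\gamma'(0)=v,\qquad Q\gamma(t)=tv,\qquad\|\gamma(t)-\bar x\|\lesssim|t|\,\|v\|.$$

*Proof:* Write $p(w)=\sum_{i=0}^Ap_iw^i$. Since $p(w_k)=0$ for $k\in\mathcal A$,

$$C_j(Qx)=C_j(x)-C_j(\bar x)=\sum_{i=0}^Ap_i\big(q_{j+i}(x)-\beta_{j+i}\big).$$

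This proves (a).

For (b), let $l_k$ be the Lagrange polynomials of the nodes $w_k$, $k\in\mathcal A$. Put $b_k=\sum_il_k(w_i)v_i^2$, so that $|b_k|\lesssim\|v\|^2$, and define

$$\gamma(t)=tv+\sum_{k\in\mathcal A}(A^{-2}-t^2b_k)^{1/2}e_k.$$

The sum $\sum_i\varphi(w_i)\gamma_i(t)^2$ does not depend on $t$ when $\varphi=l_k$, or when $\varphi(w)=p(w)w^j$ with $j<R$. These polynomials span all those of degree at most $m$. So $\gamma(t)\in\mathcal S$. The other assertions follow from the formula. □

A *binary system* consists of at most $\nu$ linear equations in $\xi\in\{0,1\}^\nu$. Each equation has integer coefficients whose moduli sum to at most 5, and an integer right-hand side of modulus at most 5. Put

$$G_\ell=(r+1)2^{L+\ell},\qquad\ell=1,\dots,L.$$

Adding unused unknowns, we suppose that $LG_L$ divides $\nu$. From now on, $\nu$ is sufficiently large in terms of $m$ and $\Delta$. Define

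$$X=2^{\nu/L},\qquad K_\ell=X^{1/G_\ell},\qquad N_\ell=K_\ell^2,\qquad n=(R+1)N_1.$$

We have $r+L\le G_1/2$ and, by (14), $6G_L\le R$. It follows that

$$K_\ell\le X^{1/4},\qquad N_1^{r+L}\le X,\qquad n^r\lesssim X,\qquad N_\ell^{2j}\le X^{24}\ \ \text{if }j<6G_\ell. \tag{16}$$

The exponents in (16) do not depend on $L$. This is what will allow all the bands to work at one accuracy.

Divide the unknowns into $L$ *bands* of equal size, and divide band $\ell$ into $G_\ell$ *groups* of equal size. Grouping unknowns is a standard device in parameterized lower bounds [4]; here the size of the groups is matched to the decay in (1). A group of band $\ell$ has $K_\ell$ assignments. We number them $\alpha=0,\dots,K_\ell-1$ and put $\lambda_\alpha=\alpha/K_\ell$.

Introduce a real vector $z=(h,z^1,\dots,z^L)$, where $h$ is a scalar. The block $z^\ell$ contains one spare coordinate and, for each group of band $\ell$, coordinates $y_0,\dots,y_{K_\ell-1},s,s'$. To each group we attach the three diagonal forms

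$$\sum_\alpha y_\alpha^2-h^2,\qquad\sum_\alpha\lambda_\alpha^2y_\alpha^2-s^2,\qquad\sum_\alpha(1-\lambda_\alpha)^2y_\alpha^2-s'^2. \tag{17}$$

List the $3G_\ell$ forms of band $\ell$ as $F_j(z)$, $3G_\ell\le j<6G_\ell$. We call these indices *assigned* and write $\ell(j)=\ell$. The ranges for different bands are disjoint and lie in $[r+L,R)$. Define also

$$E_\ell(z)=\|z^\ell\|^2-2G_\ell h^2.$$

For each binary unknown, let $\xi_i(z)$ be the sum of the $y_\alpha$ of its group over the assignments $\alpha$ that give it the value 1. Let $\mathcal L$ be the subspace defined by:

- $s+s'=h$ and $\sum_\alpha y_\alpha=h$, for every group;
- $\sum_ia_i\xi_i(z)=a_0h$, for every equation $\sum_ia_i\xi_i=a_0$ of the system.

**LEMMA 3.2:** *(a) For each solution $\xi$ of the binary system, there is $z\in\mathcal L$ with $h=1$, $\xi(z)=\xi$ and $\|z\|\lesssim1$, at which all $F_j$ and $E_\ell$ vanish.*

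*(b) Let $0\ne z\in\mathcal L$, and suppose that all $|F_j(z)|$ and $|E_\ell(z)|$ are at most $X^{-1}\|z\|^2$. Then $h\ne0$, and $\xi(z)/h$ is within $1/10$, in each coordinate, of a solution of the binary system.*

*Proof:* (a) In a group where $\xi$ has the assignment $\alpha$, take $y=e_\alpha$, $s=\lambda_\alpha$ and $s'=1-\lambda_\alpha$. The forms (17) vanish. The squares of the coordinates of the group sum to at most 2, so the spare coordinate can be chosen to give $E_\ell=0$. Then $\|z\|^2=1+2\sum_\ell G_\ell$.

(b) The identity $\|z\|^2=h^2(1+2\sum_\ell G_\ell)+\sum_\ell E_\ell(z)$ gives $\|z\|\lesssim|h|$. So we may scale to $h=1$. Then $\|z\|\lesssim1$, and all the forms have modulus $\lesssim X^{-1}$.

Let $F,F',F''$ be the values of (17) for one group. Since $s+s'=1$, we have $(\lambda-s)^2=s'\lambda^2+s(1-\lambda)^2-ss'$ for all $\lambda$. Therefore

$$\sum_\alpha(\lambda_\alpha-s)^2y_\alpha^2=s'F'+sF''-ss'F\lesssim X^{-1}.$$

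Let $\lambda_{\alpha^*}$ be a node nearest to $s$. All the other nodes are at distance at least $1/(2K_\ell)$ from $s$. By the Cauchy–Schwarz inequality and (16),

$$\sum_{\alpha\ne\alpha^*}|y_\alpha|\lesssim K_\ell^{3/2}X^{-1/2}\le X^{-1/8}.$$

Since $\sum_\alpha y_\alpha=1$, also $|y_{\alpha^*}-1|\lesssim X^{-1/8}$. So $\xi(z)$ is within $1/10$ of the binary vector given by the assignments $\alpha^*$. At this vector each equation has an integer residual of modulus at most $1/2$, which must be zero. □

The next lemma is the main step. It realizes the forms $F_j$ and $E_\ell$ exactly by means of the prescribed forms $C_j$. Put $c_j=\sum_{a=1}^Ra^{-2j}\in[1,R]$.

**LEMMA 3.3:** *There are a rational $\theta>0$, depending only on $m$, and a linear map $Z$ into the range of $Q$, such that, for $0\le j<R$,*

$$C_j(Zz)=c_j\sum_{\ell=1}^LN_\ell^{-2j}E_\ell(z)+\theta N_{\ell(j)}^{-2j}F_j(z), \tag{18}$$

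*where the last term is omitted if $j$ is not assigned. Moreover, $\|z\|\lesssim\|Zz\|\lesssim\|z\|$ and $|(Zz)_1|\ge|h|$. The entries of $Z$ are square roots of rational numbers computable in time $X^{O(1)}$.*

*Proof:* We give the columns of $Z$ disjoint supports. Both sides of (18) are then diagonal forms, and it suffices to match their coefficients.

Consider the $i$-th coordinate of $z^\ell$. Let $\phi_j\in[-1,1]$ be the coefficient of its square in $F_j$ if $j$ is assigned to band $\ell$, and let $\phi_j=0$ otherwise. Solve

$$\sum_{a=1}^R\tau_a(a+i/N_\ell)^{-2j}=c_j+\theta\phi_j,\qquad0\le j<R. \tag{19}$$

If $i/N_\ell$ and $\theta$ are replaced by zero, this is a fixed nonsingular Vandermonde system with solution $(1,\dots,1)$. Now $1\le i\le G_\ell(K_\ell+2)+1$, so $i/N_\ell\lesssim1/K_\ell$, which tends to zero as $\nu\to\infty$. Hence, for small $\theta$ and large $\nu$, all $\tau_a$ lie in $[1/2,2]$.

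At the frequency $k=aN_\ell+i$ place the entry $(\tau_a/p(w_k))^{1/2}$, for $a=1,\dots,R$. Here $p(w_k)\in[1/2,1]$ for large $\nu$. By (19), the value of $C_j$ on this column is $N_\ell^{-2j}(c_j+\theta\phi_j)$, as required.

The frequencies used by band $\ell$ are distinct and lie in $(N_\ell,(R+1)N_\ell)$. Since $N_\ell=N_{\ell+1}^2$ and $N_L$ is large, these intervals are disjoint and lie above $2A+1$.

It remains to construct the column of $h$. The coefficients of $h^2$ on the right of (18) form a vector $T\in\mathbb Q^R$ with $\|T\|\lesssim1$. We use the $R+1$ frequencies $k=1,3,\dots,2R+1$. The corresponding vectors $u_k=p(w_k)(1,w_k,\dots,w_k^{R-1})$ span $\mathbb R^R$. The divided difference of order $R$ annihilates polynomials of degree less than $R$, so

$$\sum_k\frac{u_k}{p(w_k)\prod_{k'\ne k}(w_k-w_{k'})}=0, \tag{20}$$

where $k,k'$ run over these frequencies. For $k=2a+1$, with $0\le a\le R\le A$, the sign of $p(w_k)$ is $(-1)^{A-a}$ and the sign of the product is $(-1)^a$. Thus all the coefficients in (20) have the same sign.

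Express $T$ in terms of the first $R$ vectors $u_k$, and add a suitable fixed multiple of (20). This gives $T=\sum_k\rho_ku_k$ with rational $\rho_k$ and $1\le\rho_k\lesssim1$. We place the entry $\sqrt{\rho_k}$ at frequency $k$. The norms of all the columns lie between positive constants depending only on $m$, and the proof is complete. □

We now define the model. Round the entries of $Z$ to obtain a rational matrix $\tilde Z$ with the same support and $\|\tilde Z-Z\|\le X^{-30}$. Put $V=\tilde Z\mathcal L$ and $d(v)=\min_{v'\in V}|v-v'|_r$. Let

$$\psi(x)=\frac1{2m+4}\Big[d(Qx)^2-X^{-58}|Qx|_r^2+\sum_{j=r}^m\big(\beta_j-q_j(x)\big)\Big],\qquad\varepsilon=X^{-61}. \tag{21}$$

This is a quadratic function with rational coefficients, computable by linear algebra in time $X^{O(1)}$, and $\psi(\bar x)=0$. It satisfies (3), because $d(Qs)\le|Qs|_r\le|s|_r$, $q_j\le q_r$ for $j\ge r$, and $\|\bar x\|\le1$.

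Let $z(v)\in\mathcal L$ be the vector for which $\tilde Zz(v)$ is the $|\cdot|_r$-orthogonal projection of $v$ onto $V$. It depends linearly on $v$. By Lemma 3.3 and (16), for all $z$,

$$|\tilde Zz|_r\lesssim\|z\|\lesssim X|\tilde Zz|_r. \tag{22}$$

The following two lemmas show that $\psi$ takes negative feasible values exactly when the system is solvable.

**LEMMA 3.4:** *Let $\eta\ge0$. Suppose that $q_j(x)\le\beta_j+\eta$ for all $j$ and $\psi(x)<-\eta$. Then $z(Qx)$ satisfies the hypotheses of Lemma 3.2(b).*

*Proof:* Put $v=Qx$. Since $|\beta_j-q_j(x)|\le\beta_j-q_j(x)+2\eta$, (21) gives

$$d(v)^2+\sum_{j=r}^m|\beta_j-q_j(x)|<X^{-58}|v|_r^2.$$

So $v\ne0$ and $d(v)\le X^{-29}|v|_r$. By Lemma 3.1(a), $|C_j(v)|\lesssim X^{-58}|v|_r^2$ for $r\le j<R$. These estimates and the conclusion are homogeneous in $v$, so we may take $|v|_r=1$.

Let $z=z(v)$. Then $1/2\le|\tilde Zz|_r\le1$, and (22) gives $1\lesssim\|z\|\lesssim X$. Hence $|v-Zz|_r\lesssim X^{-29}$. For $j\ge r$ we have $|p(w)w^j|\lesssim w^r$ on $[0,1]$, and therefore $|C_j(v)-C_j(v')|\lesssim|v-v'|_r|v+v'|_r$ for all $v'$. It follows that

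$$|C_j(Zz)|\lesssim X^{-29},\qquad r\le j<R. \tag{23}$$

The indices $r,\dots,r+L-1$ are not assigned. With $\omega_\ell=N_\ell^{-2}$, (18) and (23) give

$$\Big|\sum_{\ell=1}^L\omega_\ell^i\,\omega_\ell^rE_\ell(z)\Big|\lesssim X^{-29},\qquad i=0,\dots,L-1.$$

The nodes $\omega_\ell$ lie in $[\omega_1,1]$ and are at least $\omega_1$ apart. So the coefficients of their Lagrange polynomials have modulus $\lesssim\omega_1^{-(L-1)}$. By (16),

$$|E_\ell(z)|\lesssim\omega_1^{-(r+L)}X^{-29}\le X^{-27}.$$

For assigned $j$, (18), (23) and (16) now give $|F_j(z)|\lesssim X^{24}X^{-27}=X^{-3}$. Since $\|z\|\gtrsim1$, both bounds are below $X^{-1}\|z\|^2$ for large $\nu$. □

Taking $\eta=0$, each $x\in\mathcal K$ with $\psi(x)<0$ determines a solution of the binary system, obtained by rounding $\xi(z)/h$ at $z=z(Qx)$. We call it the *label* of $x$. The quotient is continuous in $x$ and stays within $1/10$ of a binary vector. So the label is locally constant on $\{x\in\mathcal K\mid\psi(x)<0\}$.

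**LEMMA 3.5:** *For each solution $\xi$ of the binary system there is an analytic arc $\gamma:[-1/X,1/X]\to\mathcal S$, contained in the trust region, with $\gamma(0)=\bar x$, $1\le\|\gamma'(0)\|\lesssim1$ and*

$$\psi(\gamma(t))=-at^2,\qquad a\gtrsim X^{-58}. \tag{24}$$

*The point $\gamma(1/X)$ has value at most $-3\varepsilon$ and label $\xi$.*

*Proof:* Take $z$ from Lemma 3.2(a) and put $v=Zz$. By Lemma 3.3, all $C_j(v)$ vanish and $1\le|v|_r\le\|v\|\lesssim1$. Lemma 3.1(b) provides the arc, which lies in the trust region for large $\nu$.

The last sum in (21) vanishes on $\mathcal S$. Thus $\psi(\gamma(t))=-at^2$, with

$$(2m+4)a=X^{-58}|v|_r^2-d(v)^2.$$

Since $d(v)\le|Zz-\tilde Zz|_r\lesssim X^{-30}$, we obtain (24). For large $\nu$, $aX^{-2}\ge3X^{-61}=3\varepsilon$.

The projection onto $V$ is nonexpansive and fixes $\tilde Zz$. Hence $|\tilde Z(z(v)-z)|_r\lesssim X^{-30}$, and (22) gives $\|z(v)-z\|\lesssim X^{-29}$. Each linear form $\xi_i$ has norm at most $X$. So rounding at $z(Q\gamma(1/X))=z(v)/X$ yields $\xi$. □

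Our first lower bound needs no complexity hypothesis. It shows that the order of the exponent in Theorem 2.7 cannot be reduced.

**THEOREM 3.6:** *Let $m+1\ge48(r+1)$ and $\Delta>0$, and let the $\beta_j$ be given by (15). For arbitrarily small $\varepsilon$ there is a model satisfying (3) for which problem (2), both on $\mathcal K$ and on $\mathcal S$, has at least*

$$\varepsilon^{-L/61}\ge\varepsilon^{-\Lambda(m,r)/427}$$

*$\varepsilon$-basins at level 0.*

*Proof:* Apply the construction to the system with no equations. Lemma 3.5 gives $2^\nu=X^L=\varepsilon^{-L/61}$ feasible points with values at most $-3\varepsilon$ and distinct labels. Since the label is locally constant, they lie in different components of $\{x\in\mathcal D\mid\psi(x)<0\}$. □

The *Exponential Time Hypothesis* (ETH) asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$. By the sparsification lemma [8], it implies the same assertion, with a different $\delta$, when $N$ counts variables and clauses together.

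For fixed $m$ and $r$, define the *exponent* of a task as the infimum of the numbers $\kappa\ge1$ for which some algorithm performs it in time $O((b/\varepsilon)^\kappa)$. The algorithm and the multiplicative constant may depend on $m$ and $r$.

**THEOREM 3.7:** *Assume ETH. There is $c>0$, independent of $m$ and $r$, such that each of the following tasks has exponent at least $c\Lambda(m,r)$ on data that satisfy the General Assumptions:*

*(a) computing an $\varepsilon$-solution of (2) on $\mathcal K$;*

*(b) computing an $\varepsilon$-solution of (2) on $\mathcal S$;*

*(c) given $\bar x\in\mathcal S$, distinguishing the case where $\bar x$ minimizes $\psi$ globally on $\mathcal K$ from the case where some analytic arc $\gamma$ in $\mathcal S$ satisfies*

$$\gamma(0)=\bar x,\qquad\|\gamma'(0)\|=1,\qquad(\psi\circ\gamma)'(0)=0,\qquad(\psi\circ\gamma)''(0)\le-\varepsilon.$$

*Consequently, the exponent is $\Theta(\Lambda(m,r))$ for (a) when $0\le r\le m$, and for (b) when $0\le r\le\sqrt m$.*

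*Proof:* If $m+1<48(r+1)$, then $\Lambda(m,r)<5$ and the lower bound holds with $c=1/5$. So we may suppose that the construction of this section applies.

A clause with literals $l_1,l_2,l_3$ is satisfied exactly when $l_1+l_2+l_3-\xi'-\xi''=1$ for some values of two new binary unknowns $\xi',\xi''$. Here a negated variable is written $1-\xi_i$. Thus ETH gives an absolute $\delta>0$ such that binary systems cannot be decided in time $O(2^{\delta\nu})$.

Given a binary system, construct (15) and (21). If the system is solvable, Lemma 3.5 shows that every $\varepsilon$-solution $x$, on $\mathcal K$ or on $\mathcal S$, has $\psi(x)\le-2\varepsilon$. If it is not solvable, Lemmas 3.4 and 3.2(b), with $\eta=\varepsilon$, give $\psi(x)\ge-\varepsilon$. So each of (a) and (b) decides the system.

The same is true of (c). If the system is not solvable, these two lemmas with $\eta=0$ give $\psi\ge0=\psi(\bar x)$ on $\mathcal K$. If it is solvable, rescale the parameter in (24) to have unit speed at 0. The first derivative of $\psi\circ\gamma$ vanishes, and $-(\psi\circ\gamma)''(0)\gtrsim X^{-58}$, which exceeds $\varepsilon$ for large $\nu$.

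The construction time, $b$ and $1/\varepsilon$ are all $X^{O(1)}$, with absolute exponents. An algorithm with time $O((b/\varepsilon)^\kappa)$ therefore decides binary systems in time $O(X^{C\kappa})=O(2^{C\kappa\nu/L})$, where $C$ is absolute. Hence

$$\kappa\ge\frac{\delta L}{C}\ge\frac{\delta}{7C}\Lambda(m,r).$$

The last assertion follows from Theorem 2.6, since $\Lambda(m,0)\le2\Lambda(m,r)$ when $r\le\sqrt m$. □

Part (c) bears directly on the theory of [12]. By Theorems 3.5 and 3.6 of that paper, an iteration with true Hessians either stops at a second-order stationary point or finds a feasible point with a smaller value. With objective $\psi$ and initial point $\bar x$, any method with this property performs task (c) in its first iteration. So the lower bound cannot be avoided by choosing another subproblem while keeping that guarantee.

The hardness of (a) does not depend on the exact degeneracy in (15). If each $\beta_j$ is increased by any amount up to $\varepsilon/2$, Lemmas 3.4 and 3.5 show that an $(\varepsilon/2)$-solution still has value below $-\varepsilon$ exactly when the system is solvable.

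Finally, these models do occur in nonlinear least squares. With $s=x-\bar x$, the scalar residual $F(x)=1+\frac12g^Ts+\frac14s^T(B-\frac12gg^T)s$ satisfies $F(x)^2=1+\psi(x)+O(\|s\|^3)$.

## 4. CONCLUSIONS

We have measured the cost of extending the method of Martínez and Santos to bounds on several derivatives, in the setting (1)–(3). Under ETH, the exponent of the subproblem on $\mathcal K$ has the order of $1+\ln\frac{m+1}{r+1}$. It stays bounded when the model and the trust region are measured in $L^2$, whatever the number of bounds. It grows like $\log m$ when they are measured in the norm of the highest derivative. The lower bound already applies to the second-order stopping test at a nonregular point. For $r\ge1$ and $m+1\ge48(r+1)$, the number of basins has an exponent of the same order, unconditionally.

The exponents are determined only up to absolute factors. The lower bounds are informative when $(m+1)/(r+1)$ is large, and they do not exclude efficient special methods for two or three bounds. They concern worst-case models in a sine discretization, rather than a particular integral operator. Algorithm 2.4 is a theoretical procedure and has not been implemented. On $\mathcal S$, our bounds leave a gap between $\Lambda(m,r)$ and $\Lambda(m,0)$ when $r$ is close to $m$.
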